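# Optimal Regret in Markov Decision Processes with Adversarial Transitions, without Uniform Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite Markov decision process whose transition probabilities and losses are chosen by an oblivious adversary and revealed after each of $T$ rounds. We give an algorithm that assumes nothing about the transitions and has regret $O(\sqrt{hT(I_h+\log 2h)})$ against each policy $\pi$ of a class $\Pi$. Here $h$ is the unknown mixing time of $\pi$ alone, and $I_h\le\log|\Pi|$ is an information radius that is finite for every class. For the class of all stationary policies on $S$ states and $A$ actions, the bound is
$$O\left(\sqrt{hTS\log\tbinom{A+h-1}{h}}\right).$$
When $S$ is at least logarithmic in $h/A$, we prove that this is optimal up to a universal constant, even if all policies mix at a known rate. The algorithm is not computationally efficient for this class.

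## 1 Notation

The state space $\mathcal X$ has $S$ elements and the action space $\mathcal A$ has $A\ge2$ elements. We write $\Delta_U$ for the probability distributions on $U$. Policies are maps $\pi:\mathcal X\to\Delta_{\mathcal A}$, models are maps $m:\mathcal X\times\mathcal A\to\Delta_{\mathcal X}$, and $P(\pi,m)$ is the stochastic matrix that they induce on $\mathcal X$.

Distributions are row vectors, and $\|u-v\|=\frac12\|u-v\|_1$. The Dobrushin coefficient $\delta(P)=\max_{x,y}\|P(x,\cdot)-P(y,\cdot)\|$ is submultiplicative and satisfies $\|uP-vP\|\le\delta(P)\|u-v\|$. Logarithms are natural unless a base is shown. We use the standard inequality
$$\mathrm{Hel}(p,q)^2:=\sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2\le \mathrm{KL}(p\,\|\,q).$$

A *tape* of length $k$ is an array $z\in\mathcal A^{\mathcal X\times\{1,\dots,k\}}$. To follow it is to play $z(x,j)$ if the state at the $j$th step is $x$. Let $\pi^{[k]}$ be the law of a tape with independent entries $Z(x,j)\sim\pi(\cdot|x)$. Following such a tape is the same as following $\pi$ for $k$ steps. For a distribution $\mu$ over policies, put $\mu^{[k]}=\int\pi^{[k]}\mu(d\pi)$.

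## 2 Introduction

A learner plays the following game for $T$ rounds, starting from a fixed state $x_1$. An adversary fixes in advance models $m_t$ and losses $\ell_t:\mathcal X\times\mathcal A\to[0,1]$. In round $t$ the learner sees $x_t$, plays $a_t$, pays $\ell_t(x_t,a_t)$ and moves to $x_{t+1}\sim m_t(\cdot|x_t,a_t)$. It then observes $m_t$ and $\ell_t$. Its total loss is compared with that of a stationary policy $\pi\in\Pi$ run from the first round.

Abbasi-Yadkori, Bartlett and Szepesvári (2013) assume that every policy, under every model, contracts state distributions by a factor $e^{-1/\tau}$. They prove the regret bound
$$(4+2\tau^2)\sqrt{T\log|\Pi|}+\log|\Pi|.$$
By covering, they obtain $O(\tau^2\sqrt{TSA\log(AT)})$ for the class of all policies. (We take $\tau\geq1$ in this discussion.)

Emek et al. (2020) treat changing deterministic dynamics in which every policy can be joined at cost $\sigma$. They obtain $O(\sqrt{\sigma T\log|\Pi|})$ by a reduction to experts with switching costs (Kalai and Vempala, 2005). Uniform mixing gives $\sigma=O(\tau)$, so their argument yields $O(\sqrt{\tau T\log|\Pi|})$ in our setting, and $O(\sqrt{\tau TSA\log(AT)})$ for all policies. We regard these two bounds as known, and we are aware of none better. Bhatia and Sridharan (2020) give non-constructive bounds for general dynamics. In online control, Xu (2026) uses counterfactual tracking and allows benchmarks whose responses decay slowly.

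Most later work on adversarial transitions is episodic. In that setting, Schlisselberg, Lancewicki and Mansour (2026) prove a lower bound matching the full-information bound of Abbasi-Yadkori, Bartlett, Kanade, Seldin and Szepesvári (2013). The latter paper and Liu, Wang and Jin (2022) prove computational hardness. Jin et al. (2023) and Wang et al. (2026) study bandit feedback. In a layered episodic problem no state is visited twice in an episode, so some best Markov policy is deterministic. This fails in our game, where randomized comparators change the rate.

We improve on the known bounds in three ways.

1. **Only the comparator has to mix.** The regret against $\pi$ depends on the mixing time of $\pi$ along the actual sequence of models. The learner does not know this time, and other policies need not mix at all.
2. **An information radius replaces $\log|\Pi|$.** For the class of all policies, this replaces $A\log(AT)$ by $\log\binom{A+\lceil\tau\rceil-1}{\lceil\tau\rceil}$. The factor $\log T$ disappears, and for fixed $\tau$ the regret grows like $\sqrt{\log A}$ instead of $\sqrt{A\log A}$.
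3. **The resulting rate is minimax optimal.** Under uniform mixing, with $S\ge\max\{4,\log(2+\lceil\tau\rceil/A)\}$, the minimax regret against all policies has order
$$\tau\sqrt{TS\log(1+A/\tau)}\quad\text{if }A\ge\tau,\qquad \sqrt{\tau TSA\log(1+\tau/A)}\quad\text{if }A\le\tau,$$
capped at $T$. For smaller $S\geq4$, our bounds differ by a factor $O(\sqrt{\log 2\tau})$, which we leave open.

For problems without states, Eldowa et al. (2024) proved a full-information bound in terms of an information radius. The difficulty here is that losses depend on the whole past, and that the learner must steer its own state distribution. Other borrowed tools are credited where they are used.

## 3 Online MDP Problems

Let $c_t(\pi)$ be the expected loss in round $t$ when $\pi$ is followed from $x_1$. The expected regret is
$$R_T(\pi)=\mathbb E\sum_{t=1}^T\ell_t(x_t,a_t)-\sum_{t=1}^Tc_t(\pi).$$
Our basic algorithm maintains a distribution over $\Pi$. Writing $\bar c_t$ for the average of $c_t$ under that distribution, we use the decomposition of Abbasi-Yadkori, Bartlett and Szepesvári:
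$$R_T(\pi)=B_T+C_T(\pi),\qquad B_T=\sum_{t=1}^T\big(\mathbb E\,\ell_t(x_t,a_t)-\bar c_t\big),\qquad C_T(\pi)=\sum_{t=1}^T\big(\bar c_t-c_t(\pi)\big).$$
Two quantities govern the bound.

**Definition (Mixing Time).** $h(\pi)$ is the least integer $h\ge1$ such that
$$\delta\big(P(\pi,m_t)\cdots P(\pi,m_{t+h-1})\big)\le\tfrac12\qquad\text{for all }1\le t\le T-h+1.$$
The condition is vacuous for $h>T$, so $h(\pi)$ is always defined.

**Definition (Information Radius).** $I_k=\min_Q\sup_{\pi\in\Pi}\mathrm{KL}(\pi^{[k]}\,\|\,Q)$, where $Q$ ranges over distributions on tapes of length $k$.

By lower semicontinuity, the minimum is attained and is unchanged if $\Pi$ is replaced by its closure. We therefore take $\Pi$ closed. We also take $|\Pi|\ge2$, so that $I_k>0$.

The next assumption is used only in comparisons and lower bounds.

**Assumption A1 (Uniform Mixing).** $\delta(P(\pi,m_t))\le e^{-1/\tau}$ for all $t$ and all policies $\pi$.

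It implies $h(\pi)\le\lceil\tau\rceil$ for every $\pi$, and it is much stronger than mixing of one policy. For example, under $x_{t+1}=x_t+a_t\bmod 2$ the uniform policy has $h(\pi)=1$, while A1 fails for every $\tau$.

**Lemma 1.** *$I_k$ is nondecreasing in $k$, $I_{jk}\le jI_k$, and*
$$I_k\le\min\left\{\log|\Pi|,\ S\log\tbinom{A+k-1}{k}\right\}.$$

*Proof.* For the first two claims, take a marginal or a $j$-fold product of an optimal $Q$. For the bound $\log|\Pi|$, let $Q$ be the average of the $\pi^{[k]}$.

For the last bound, divide $\mathcal A^k$ into $\binom{A+k-1}{k}$ classes according to the number of occurrences of each action. Let $Q_0$ choose a class uniformly, and then a member of it uniformly. An i.i.d. law is constant on each class, so it is pointwise at most $\binom{A+k-1}{k}Q_0$. Take $Q$ to be the product of $S$ copies of $Q_0$. ∎

### 3.1 Full Information Algorithms

We first describe an algorithm TAPE($H$), intended for comparators with $h(\pi)\le H$, where $H\le T$ is an integer. Divide the rounds into $n=\lceil T/H\rceil$ blocks of length $H$, the last possibly shorter. Let $K_b^\pi$ be the product of the matrices $P(\pi,m_t)$ over block $b$. Let $v_b^\pi$ be the state distribution of $\pi$ at the start of that block, so that $v_{b+1}^\pi=v_b^\pi K_b^\pi$. For $b\le n$ define
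$$\Pi_b=\{\pi\in\Pi:\ \delta(K_{b'}^\pi)\le\tfrac12\text{ for all }b'<b\},\qquad L_b(\mu)=\frac1H\sum_{t\in\text{block }b}\int c_t\,d\mu .$$

The regularizer sees a distribution over policies only through the tapes that it generates. Let $Q$ attain $I_H$. For $j\ge0$ put $w_j=\frac14(\frac34)^j$ and $k_j=(3j+1)H$, and set
$$\Psi(\mu)=\sum_{j\ge0}w_j\,\mathrm{KL}\big(\mu^{[k_j]}\,\big\|\,Q^{\otimes(3j+1)}\big),\qquad \rho(\mu,\nu)^2=\sum_{j\ge0}w_j\,\mathrm{Hel}\big(\mu^{[k_j]},\nu^{[k_j]}\big)^2 .$$
Since $\sum_jw_j(3j+1)=10$, convexity of KL gives
$$0\le\Psi\le10I_H\quad\text{on }\Delta_\Pi. \tag{1}$$
Finally, let $\eta=\sqrt{I_H/(40n)}$ and $\Phi_b=\Psi+\eta\sum_{b'<b}L_{b'}$. The set $\Pi_b$ is compact and $\Phi_b$ is weakly continuous, so the minimizers below exist. Ties are broken by a fixed rule.

> **Figure 1: The TAPE($H$) Algorithm**
>
> *Planning.* In block $b=1,\dots,n$:
>
> 1. Let $\mu_b$ minimize $\Phi_b$ over $\Delta_{\Pi_b}$, and put $\bar v_b=\int v_b^\pi\,\mu_b(d\pi)$.
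> 2. Put $e_1=0$, and $e_b=\frac12e_{b-1}+15\rho(\mu_{b-1},\mu_b)$ for $b>1$.
> 3. After each round $t$ of the block, compute $\bar c_t=\int c_t\,d\mu_b$ and report $\hat c_t=\min\{1,\bar c_t+e_b\}$.
>
> *Acting.* This part may be started in any round. Let $b_0$ be the first block that begins in or after that round, and act arbitrarily until it begins. Let $u_{b_0}$ be the point mass at the state then observed. In each block $b\ge b_0$:
>
> 1. From a maximal coupling of $\bar v_b$ and $u_b$, obtain a stochastic matrix $G_b$ with $\bar v_bG_b=u_b$ and $\sum_y\bar v_b(y)(1-G_b(y,y))=\|u_b-\bar v_b\|$.
> 2. If the block starts in state $x$, draw $\pi$ from $\mu_b(d\pi)\,(v_b^\pi G_b)(x)/u_b(x)$ and follow it throughout the block.
> 3. At the end of the block, compute $u_{b+1}=\int v_b^\pi G_bK_b^\pi\,\mu_b(d\pi)$.
>
> Once $\Pi_b$ is empty, report $\hat c_t=1$ and act arbitrarily.

Planning uses only the revealed models and losses, so it can run whether or not the algorithm is acting.

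To choose $H$ we need an experts algorithm for which moving to expert $i$ costs $3\cdot2^i$. We use the multi-scale update of Bubeck et al. (2017), with a correction term in the manner of Chen, Luo and Wei (2021). The experts are the integers $i\ge0$ with $(i+1)2^i\le T$. Given costs $\hat c_{t,i}\in[0,1]$, put
$$\eta_i=\frac1{16}\sqrt{\frac{i+1}{2^iT}},\qquad \tilde c_{t,i}=\hat c_{t,i}+16\cdot2^i\eta_i\in[0,2],$$
$$q_{1,i}\propto2^{-i},\qquad q_{t+1,i}=q_{t,i}\exp\big(\eta_i(\lambda_t-\tilde c_{t,i})\big). \tag{2}$$
Here $\lambda_t\in[0,2]$ is the number that makes $q_{t+1}$ a distribution.

**Lemma 2.** *For every expert $k$,*
$$\sum_{t=1}^T\sum_i\Big(q_{t,i}\hat c_{t,i}+3\cdot2^i(q_{t+1,i}-q_{t,i})_+\Big)\le\sum_{t=1}^T\hat c_{t,k}+68\sqrt{(k+1)2^kT}.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$q_{t+1,i}-q_{t,i}\le\eta_iq_{t,i}(\lambda_t-\tilde c_{t,i}+4\eta_i)\le4\eta_iq_{t,i}.$$
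By the second inequality, the left side of the lemma is at most $\sum_{t,i}q_{t,i}(\tilde c_{t,i}-4\eta_i)$. Dividing the first inequality by $\eta_i$ and summing over $t$ and $i$ bounds this by $\sum_t\lambda_t+\sum_iq_{1,i}/\eta_i$. Since $q_{T+1,k}\le1$,
$$\sum_t\lambda_t\le\sum_t\hat c_{t,k}+\sqrt{(k+1)2^kT}+\frac{\log(1/q_{1,k})}{\eta_k}.$$
Now $2^{-i-1}\le q_{1,i}\le2^{-i}$. Hence the last term is at most $12\sqrt{(k+1)2^kT}$, and $\sum_iq_{1,i}/\eta_i\le16\sqrt T\sum_i2^{-i/2}\le55\sqrt T$. ∎

> **Figure 2: The TAPE-MDP Algorithm**
>
> 1. For each expert $i$, run the planning part of TAPE($2^i$), and use its reports as the costs $\hat c_{t,i}$ in (2).
> 2. With separate randomness, draw $J_1\sim q_1$, and draw $J_{t+1}$ given $J_t$ from a maximal coupling of $q_t$ and $q_{t+1}$.
> 3. In round $t$ use the acting part of TAPE($2^{J_t}$), starting it afresh whenever $J_t$ changes.

### 3.2 Analysis of the TAPE-MDP Algorithm

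**Theorem 3.** *Let $\Pi$ be any policy class, and let the models and the $[0,1]$-valued losses be arbitrary. For every $\pi\in\Pi$, with $h=h(\pi)$, TAPE-MDP satisfies*
$$R_T(\pi)\le360\sqrt{hTI_h}+100\sqrt{hT\log_2(4h)}.$$
*If $h(\pi)\le H\le T$, then TAPE($H$), acting from the first round, satisfies*
$$R_T(\pi)\le180\sqrt{HTI_H}.$$

We have not optimized the constants. The bounds on $C_T(\pi)$ and $B_T$ both rest on a Lipschitz property of $\rho$. Call a family of functions $g^\pi:\mathcal X\to[0,1]$ *local* if
$$g^\pi=\mathbb E_{Z\sim\pi^{[H]}}\,g^Z$$
for some functions $g^z:\mathcal X\to[0,1]$ that do not depend on $\pi$.

For a round $t$ in block $b$, let $g_t^\pi(x)$ be the expected loss in round $t$ when $\pi$ starts the block in state $x$. This family is local, and $c_t(\pi)=\langle v_b^\pi,g_t^\pi\rangle$.

**Lemma 4.** *If $b\le n$, $\mu,\nu\in\Delta_{\Pi_b}$ and $g$ is local, then*
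$$\left|\int\langle v_b^\pi,g^\pi\rangle\,(\mu-\nu)(d\pi)\right|\le10\,\rho(\mu,\nu).$$

*Proof.* We build an unbiased estimator of the integrand as a telescoping sum, as in multilevel Monte Carlo (Giles, 2008; Glynn and Rhee, 2014). A single tape need not mix even when $\pi$ does. Averaging three tapes per block restores contraction in mean square.

For $b'<b$, let $K_{b'}^z$ be the transition matrix across block $b'$ when the tape $z$ is followed. Its mean under $\pi^{[H]}$ is $K_{b'}^\pi$. Cut a tape of length $k_{b-1}$ into consecutive pieces $Z_0,\dots,Z_{3b-3}$ of length $H$, and define
$$f_0=g^{Z_0},\qquad f_j=\frac13\sum_{i=3j-2}^{3j}K_{b-j}^{Z_i}f_{j-1}\quad(1\le j<b).$$
Fix $\pi\in\Pi_b$ and draw the tape from $\pi^{[k_{b-1}]}$. The pieces are independent, so $\mathbb Ef_{b-1}(x_1)=\langle v_b^\pi,g^\pi\rangle$.

Let $V_j=\max_{x,y}\mathbb E(f_j(x)-f_j(y))^2$, so that $V_0\le1$. Given $f_{j-1}$, the difference $f_j(x)-f_j(y)$ is the average of three independent copies of
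$$D=(K_{b-j}^Zf_{j-1})(x)-(K_{b-j}^Zf_{j-1})(y),$$
whose conditional mean is
$$\bar D=(K_{b-j}^\pi f_{j-1})(x)-(K_{b-j}^\pi f_{j-1})(y).$$
Its second moment is therefore $\frac13\mathbb ED^2+\frac23\mathbb E\bar D^2$.

The variable $D$ is a convex combination of differences $f_{j-1}(x')-f_{j-1}(y')$, with weights independent of $f_{j-1}$. By Jensen's inequality, $\mathbb ED^2\le V_{j-1}$. Since $\delta(K_{b-j}^\pi)\le\frac12$, the variable $\bar D$ is such a convex combination multiplied by a number in $[0,\frac12]$. Thus $\mathbb E\bar D^2\le\frac14V_{j-1}$. It follows that $V_j\le\frac12V_{j-1}$, and so $V_j\le2^{-j}$.

Put $\xi_0=f_0(x_1)$ and $\xi_j=f_j(x_1)-f_{j-1}(x_1)$. For $j\ge1$, the variable $\xi_j$ is a convex combination of the differences $f_{j-1}(y)-f_{j-1}(x_1)$, again with independent weights. Hence $\mathbb E\xi_j^2\le2^{1-j}$ for every $0\le j<b$.

Each $\xi_j$ is a function of the first $k_j$ columns of the tape, and this function does not depend on $\pi$. The second moment bound therefore also holds under $p=\mu^{[k_j]}$ and $p'=\nu^{[k_j]}$. By Cauchy–Schwarz,
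$$|\mathbb E_p\xi_j-\mathbb E_{p'}\xi_j|\le\mathrm{Hel}(p,p')\Big(\sum_z\xi_j(z)^2\big(\sqrt{p(z)}+\sqrt{p'(z)}\big)^2\Big)^{1/2}\le\sqrt{8\cdot2^{-j}}\;\mathrm{Hel}(p,p').$$
Sum over $j$, apply Cauchy–Schwarz again, and use $\sum_{j\geq0}8\cdot2^{-j}/w_j=96<10^2$. ∎

#### 3.2.1 Bounding $C_T(\pi)$

For the analysis, set $\Pi_{n+1}=\Pi_n$ and let $\mu_{n+1}$ minimize $\Phi_{n+1}$ over $\Delta_{\Pi_{n+1}}$. Write $\rho_b=\rho(\mu_b,\mu_{b+1})$. We use the usual analysis of follow-the-regularized-leader and keep its negative term, which will pay for $B_T$.

**Lemma 5.** *If $\pi\in\Pi$ and $h(\pi)\le H$, then every $\Pi_b$ contains $\pi$, and*
$$C_T(\pi)\le H\left(\frac{10I_H}{\eta}+\sum_{b=1}^n\Big(10\rho_b-\frac{\rho_b^2}{\eta}\Big)\right).$$

*Proof.* Every block before the last contains $h(\pi)$ consecutive rounds, which gives the first claim.

For $p_\alpha=\alpha p'+(1-\alpha)p$, and any $Q'$ for which the terms are finite,
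$$\begin{aligned}
\alpha\mathrm{KL}(p'\|Q')+(1-\alpha)\mathrm{KL}(p\|Q')-\mathrm{KL}(p_\alpha\|Q')&=\alpha\mathrm{KL}(p'\|p_\alpha)+(1-\alpha)\mathrm{KL}(p\|p_\alpha)\\&\ge\alpha\,\mathrm{Hel}(p',p_\alpha)^2 .
\end{aligned}$$
Since $\Pi_{b+1}\subseteq\Pi_b$, the mixture $\nu_\alpha=\alpha\mu_{b+1}+(1-\alpha)\mu_b$ lies in $\Delta_{\Pi_b}$. Hence
$$\Phi_b(\mu_b)\le\Phi_b(\nu_\alpha)\le\alpha\Phi_b(\mu_{b+1})+(1-\alpha)\Phi_b(\mu_b)-\alpha\rho(\mu_{b+1},\nu_\alpha)^2 .$$
Rearranging, dividing by $\alpha$ and letting $\alpha\to0$ gives $\Phi_b(\mu_{b+1})\ge\Phi_b(\mu_b)+\rho_b^2$. Lemma 4 gives $L_b(\mu_{b+1})\ge L_b(\mu_b)-10\rho_b$. Therefore
$$\Phi_{b+1}(\mu_{b+1})-\Phi_b(\mu_b)\ge\eta L_b(\mu_b)-10\eta\rho_b+\rho_b^2 .$$
Sum over $b$. By (1), $\Phi_1(\mu_1)\ge0$. Comparison with the point mass at $\pi$ gives
$$\Phi_{n+1}(\mu_{n+1})\le10I_H+\frac\eta H\sum_tc_t(\pi).$$
Multiplying by $H/\eta$ finishes the proof. ∎

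#### 3.2.2 Bounding $B_T$

The learner draws a new policy in every block, and that policy may fail to mix in the block. The next proof handles this by replacing $\mu_b$ with $\mu_{b+1}$, whose policies did mix.

**Lemma 6.** *Start the acting part of TAPE($H$) in round $s$, in any state. For every $s'\ge s$, its expected loss in rounds $s,\dots,s'$ is at most*
$$\sum_{t=s}^{s'}\hat c_t+3H.$$
*If it starts from $x_1$ in round $1$, the term $3H$ can be dropped. In that case, if $\Pi_n\neq\emptyset$,*
$$B_T\le\sum_{t=1}^T(\hat c_t-\bar c_t)\le H\sum_{b=1}^ne_b\le30H\sum_{b=1}^n\rho_b. \tag{3}$$

*Proof.* Condition on the state at the start of block $b_0$. Rounds in which $\Pi_b$ is empty have $\hat c_t=1$, so we need only consider blocks $b\geq b_0$ with $\Pi_b\ne\emptyset$.

By induction, the state $x$ at the start of block $b$ has law $u_b$. Indeed, if it does, then the drawn policy and $x$ have joint law $\mu_b(d\pi)(v_b^\pi G_b)(x)$, and the next block starts with law $u_{b+1}$.

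Put $\varepsilon_b=\|u_b-\bar v_b\|$ and $\theta_b(y)=1-G_b(y,y)$. Then
$$\|v_b^\pi G_b-v_b^\pi\|\le\langle v_b^\pi,\theta_b\rangle,\qquad \int\langle v_b^\pi,\theta_b\rangle\,\mu_b(d\pi)=\varepsilon_b. \tag{4}$$
So the expected loss in a round $t$ of block $b$ is
$$\int\langle v_b^\pi G_b,g_t^\pi\rangle\,\mu_b(d\pi)\le\bar c_t+\varepsilon_b. \tag{5}$$

Suppose that $b<n$ and $\Pi_{b+1}\ne\emptyset$, and let $U\subseteq\mathcal X$. The families $G_bK_b^\pi\mathbf 1_U$ and $\theta_b$ are local. Thus
$$\begin{aligned}
u_{b+1}(U)&\le\int v_b^\pi G_bK_b^\pi\mathbf 1_U\;\mu_{b+1}(d\pi)+10\rho_b\\
&\le\bar v_{b+1}(U)+\frac12\int\langle v_b^\pi,\theta_b\rangle\,\mu_{b+1}(d\pi)+10\rho_b\\
&\le\bar v_{b+1}(U)+\frac12\varepsilon_b+15\rho_b .
\end{aligned}$$
The first and third lines use Lemma 4. The second uses (4) and the bound $\delta(K_b^\pi)\le\frac12$ on $\Pi_{b+1}$. Hence $\varepsilon_{b+1}\le\frac12\varepsilon_b+15\rho_b$, and so
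$$\varepsilon_b\le e_b+2^{b_0-b}\varepsilon_{b_0}.$$

By (5), and because losses are at most $1$, the expected loss in round $t$ is at most $\hat c_t+2^{b_0-b}\varepsilon_{b_0}$. The extra terms sum to at most $2H$, and the rounds before block $b_0$ cost less than $H$. For a start in round $1$ we have $b_0=1$ and $\varepsilon_1=0$, so both contributions vanish. The last inequality in (3) follows by summing the recursion for $e_b$. ∎

*Proof of Theorem 3.* Let $h(\pi)\le H\le T$. Combine Lemma 5 with (3), and use $40\rho-\rho^2/\eta\le400\eta$ and $n\le2T/H$. This gives
$$\sum_t\hat c_t-\sum_tc_t(\pi)\le H\Big(\frac{10I_H}\eta+400\eta n\Big)\le180\sqrt{HTI_H}. \tag{6}$$
With Lemma 6, this proves the claim about TAPE($H$).

For TAPE-MDP, let $k=\lceil\log_2h\rceil$. Then $h\le2^k\le2h$ and $k+1\le\log_2(4h)$. If $(k+1)2^k>T$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise $k$ is an expert.

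The reports and the distributions $q_t$ depend only on the adversary's sequence. Condition on $J_1,\dots,J_T$, and apply Lemma 6 to each maximal interval on which $J_t$ is constant. The probability of moving to expert $i$ after round $t$ is $(q_{t+1,i}-q_{t,i})_+$. The learner's expected loss is therefore at most the left side of Lemma 2. That lemma and (6) give
$$R_T(\pi)\le180\sqrt{2^kTI_{2^k}}+68\sqrt{(k+1)2^kT}.$$
Finally, $I_{2^k}\le2I_h$ by Lemma 1. ∎

**Corollary 7.** *For a finite class $\Pi$, TAPE-MDP satisfies*
$$R_T(\pi)=O\Big(\sqrt{hT\log(h|\Pi|)}\Big),\qquad h=h(\pi).$$
*For the class of all policies, it satisfies*
$$R_T(\pi)=O\left(\sqrt{hTS\log\tbinom{A+h-1}{h}}\right).$$
*The constants are universal. Under Assumption A1, both bounds hold with $h=\lceil\tau\rceil$.*

*Proof.* Apply Theorem 3 and Lemma 1. For the second bound, note that $4h\le(h+1)^2\le\binom{A+h-1}{h}^2$. ∎

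For a finite class there is a simpler implementation. Take $\Psi(\mu)=\mathrm{KL}(\mu\,\|\,\text{uniform})$ and $\rho(\mu,\nu)=\mathrm{Hel}(\mu,\nu)$, and replace $I_H$ by $\log|\Pi|$. This $\rho$ dominates the earlier one by data processing, so Lemma 4 remains true, and the remaining proofs are unchanged. Now $\mu_b$ is the exponential weights distribution restricted to $\Pi_b$. The first bound of Corollary 7 is then attained with $\mathrm{poly}(|\Pi|,S,A,\log T)$ arithmetic operations per round, together with the solution of one monotone scalar equation for $\lambda_t$.

### 3.3 Lower Bounds

In this section $\tau\ge1$, $H=\lceil\tau\rceil$ and $T\ge3H$. Let $R^*(\Pi)$ be the infimum, over learners that know $\tau$, of the supremum of $R_T(\pi)$ over $\pi\in\Pi$ and over sequences satisfying Assumption A1.

**Theorem 8.** *There is a universal constant $c>0$ with the following properties.*

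*(a) Let $\Pi$ be the class of all policies, let $S\ge4$, and put*
$$\Lambda=S\log\tbinom{A+H-1}{H},\qquad \omega=\min\Big\{1,\frac{S}{\log(2+H/A)}\Big\}.$$
*Then*
$$c\min\{T,\sqrt{\omega HT\Lambda}\}\le R^*(\Pi)\le180\min\{T,\sqrt{HT\Lambda}\}.$$

*(b) For every $N\ge2$ there is a problem with $|\Pi|\le N$ and $R^*(\Pi)\ge c\min\{T,\sqrt{HT\log N}\}$.*

The adversary will use the transitions to ask questions about the comparator. Fix a state $\bot$. A *test* consists of an initial state, a sequence of at most $H$ models in which $\bot$ is absorbing, and a score $\mathrm{sc}:\mathcal X\to[-1,1]$ with $\mathrm{sc}(\bot)=0$. Its *value* at $\pi$ is the expected score of the final state when $\pi$ is followed.

A *tree of depth $d$* assigns a test to each sign string of length less than $d$, and a policy $\pi_\sigma\in\Pi$ to each $\sigma\in\{\pm1\}^d$. For all $\sigma$ and $j$, we require that $\sigma_j$ times the value at $\pi_\sigma$ of the test assigned to $(\sigma_1,\dots,\sigma_{j-1})$ be at least $1/10$.

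#### 3.3.1 From Tests to Regret

The following lemma adapts the argument of Ben-David, Pál and Shalev-Shwartz (2009).

**Lemma 9.** *If there is a tree of depth $d\ge1$, then $R^*(\Pi)=\Omega(\min\{T,\sqrt{HTd}\})$.*

*Proof.* Put $n=\lfloor T/(2H+1)\rfloor\ge T/(6H)$, $d'=\min\{d,n\}$ and $r=\lfloor n/d'\rfloor\ge n/(2d')$. The adversary plays $d'$ phases of $r$ episodes each, and draws an independent uniform sign $\zeta$ for every episode. Let $\sigma_j$ be the sign of the sum of the signs in phase $j$, with ties resolved as $+1$.

An episode of phase $j$ uses the test assigned to $(\sigma_1,\dots,\sigma_{j-1})$ and has three parts.

1. One round sends every state to the initial state of the test.
2. The next $H$ rounds run the test, padded with models that leave the state unchanged.
3. The last $H$ rounds leave the state unchanged and have loss $(1-\zeta\,\mathrm{sc}(x))/2$.

All other losses are zero. Finally, every model is modified so that with probability $1-e^{-1/\tau}$ it moves to $\bot$ instead. The resulting sequence satisfies A1 and can be drawn before the game.

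Within an episode, the learner's states in the last $H$ rounds are independent of $\zeta$, because actions have no effect once $\zeta$ can be observed. Its expected loss is therefore $H/2$ per episode.

Extend $\sigma$ arbitrarily to length $d$. Given the sequence, the expected score of $\pi_\sigma$ in the $i$th of the last $H$ rounds is $e^{-(H+i)/\tau}$ times the value of the test at $\pi_\sigma$. This factor is at least $e^{-4}$. Khintchine's inequality gives $\mathbb E|\zeta_1+\dots+\zeta_r|\ge\sqrt{r/2}$. So the average of $R_T(\pi_\sigma)$ over the signs is at least
$$\frac{e^{-4}}{20}Hd'\sqrt{r/2}\ge\frac{e^{-4}}{40}H\sqrt{nd'}=\Omega(\min\{T,\sqrt{HTd}\}).$$
Some choice of signs attains at least this average. ∎

#### 3.3.2 Constructing the Tests

Here $\Pi$ is the class of all policies, and $M$ and $k$ are positive integers. Put $\kappa=1-(1-1/M)^M\ge1-1/e$. The first construction reads the support of a policy.

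**Lemma 10.** *If $S\ge4$, $M\le H$ and $M2^k\le A$, there is a tree of depth $(S-3)Mk$.*

*Proof.* Reserve three absorbing states $0,1,\bot$. Form $M$ disjoint groups of $2^k$ actions, and label each group by the $k$-bit strings. Consider policies that, at each unreserved state, select one action from every group and play the selected actions with equal probability.

The test $(x,i,j)$ starts at $x$ and lasts $M$ rounds. It stays at $x$ until an action of group $i$ is played, and then moves to the state named by the $j$th bit of that action. States $0$ and $1$ score $-1$ and $+1$, and all others score zero.

The value is $\pm\kappa$, according to the $j$th bit of the action selected from group $i$ at $x$. These $(S-3)Mk$ bits can be prescribed freely, so the tests in any fixed order form a tree. ∎

The second construction reads the probabilities of actions. It uses the amplification of Valiant (1984). The small-width simulation of such formulas is known from work on the coin problem; see Braverman, Garg and Zamir (2021).

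**Lemma 11.** *If $S>6k+3$, $2M\le A$ and $M2^{6k}\le H$, there is a tree of depth $(S-6k-3)Mk$.*

*Proof.* Reserve the states $0,1,\bot$ and $6k$ further states. Form $M$ disjoint pairs of actions, each labelled by $\{0,1\}$. At an unreserved state $x$, our policies choose a pair $i$ uniformly and then choose label $1$ with probability
$$p_{x,i}\in\{(j+\tfrac12)2^{-k}:0\le j<2^k\}.$$
Fix $x$, $i$ and a multiple $p_0\in[0,1]$ of $2^{-k}$. We construct a test whose value has the sign of $p_{x,i}-p_0$ and has absolute value at least $1/10$. A binary search of depth $k$ for each $(x,i)$ in turn then gives the tree.

*Leaves.* Let $\varphi=(\sqrt5-1)/2$. To generate a *leaf bit*, stay at $x$ for up to $M$ rounds, until an action of pair $i$ is played. If its label is $\beta$, output $1$ with probability $\varphi+(\beta-p_0)/3\in[0,1]$. If no such action is played, output $1$ with probability $\varphi$. The leaf bit has mean
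$$q=\varphi+\kappa(p_{x,i}-p_0)/3,\qquad\text{so that}\qquad |q-\varphi|\ge2^{-k}/10 .$$

*Amplification.* Feed independent leaf bits into a complete binary NAND formula of height $6k$. One level maps the mean $y$ to $F(y)=1-y^2$, and
$$F(y)-\varphi=-(y+\varphi)(y-\varphi).$$
We have $y+\varphi\ge1.13$ when $|y-\varphi|\le0.1$. Since $F$ is monotone,
$$|F(y)-\varphi|\ge\min\{1.13\,|y-\varphi|,\ 0.1\}\qquad\text{for all }y\in[0,1].$$
The height is even and $1.13^6>2$. So the mean of the root differs from $\varphi$ by at least $0.1$, in the direction of $p_{x,i}-p_0$. We score a root bit $\beta$ as $\beta-\varphi$.

*Evaluation with the reserved states.* Give the leaves consecutive slots of $M$ rounds, from left to right. This takes $M2^{6k}\le H$ rounds. States $0$ and $1$ hold a leaf bit until the end of its slot, and they hold the root bit at the end of the test.

If the left child of a gate evaluates to $0$, the gate has value $1$. The chain then waits through the slots of the right subtree, in one of the $6k$ further states, which records the height of the gate. If the left child evaluates to $1$, the gate is the negation of its right child, and nothing has to be stored.

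Consequently, whenever the chain is evaluating a right subtree, the corresponding left child is known to be $1$. At the end of a slot the chain either continues to wait or has just completed a leaf or a gate. In the latter case, the round number and the height and value of the completed node determine the next state. The evaluation is therefore realized by time-dependent models on $x$ and the reserved states. ∎

*Proof of Theorem 8.* The upper bound in (a) follows from Theorem 3, Lemma 1 and $R_T(\pi)\le T$. For the lower bound, by Lemma 9 it suffices to find a tree of depth $\Omega(\omega\Lambda)$. The inequality $\binom uv\le(eu/v)^v$ gives
$$\Lambda\le S\min\{A,H\}\log\frac{2e\max\{A,H\}}{\min\{A,H\}}.$$
Take $M=\min\{H,\lfloor A/2\rfloor\}$, so that $M\ge\min\{A,H\}/3$.

If $H\le A$, apply Lemma 10 with $k=\lfloor\log_2(A/M)\rfloor\ge\max\{1,\lfloor\log_2(A/H)\rfloor\}$. The depth is $\Omega(\Lambda)$.

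If $H>A$, put
$$k=\Big\lfloor\min\Big\{\tfrac16\log_2(H/M),\ S/18\Big\}\Big\rfloor .$$
When $k\ge1$ we have $6k+3\le S/2$, and we apply Lemma 11. When $k=0$ we apply Lemma 10 with groups of two actions. In both cases the depth is at least
$$\tfrac14SM(k+1)=\Omega\big(SA\min\{\log(2H/A),\,S\}\big)=\Omega(\omega\Lambda).$$

For (b), apply Lemma 10 with $A=2$, $M=k=1$ and $S=3+\lfloor\log_2N\rfloor$. Let $\Pi$ consist of the at most $N$ policies of the resulting tree, and apply Lemma 9. ∎
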